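\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}

\title{A Short Analysis of Iterative Thresholding for Single Neurons\\
under Strong $\eps$-Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

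\begin{abstract}
We give a short proof of the main theorem of Rathnashyam and Gittens (2024). It
says that thresholded gradient descent learns a sigmoidal, leaky-ReLU or ReLU
neuron to error $O(\nu\sqrt{\eps\log(1/\eps)})$ from $O(d/\eps)$ samples, an
$\eps$-fraction of which have corrupted labels and covariates. Here $\nu^2$ is the
noise variance. One contraction inequality covers all three activations. It
follows from an exact formula for the update and three estimates on the clean
sample. Uniformity over the iterates comes from counting half-spaces.

The same argument removes the boundedness assumption on the clean covariates for
sigmoids and shows that a small random start succeeds for the ReLU with
probability $1-e^{-\Omega(d)}$. With $O(d/\eps^2)$ samples it gives error
$O(\nu\eps\log(1/\eps))$.
\end{abstract}

\section{Introduction}

A single neuron $x\mapsto\sigma(w^*\cdot x)$ is among the simplest regression
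models with a non-convex squared loss. It is therefore a natural test of whether
robust methods for linear regression \cite{BJK,SS,ADKS} extend to non-linear
learning. We consider the following adversary.

\begin{definition}[Strong $\eps$-Contamination Model]
Let $0<\eps<1/2$. After seeing clean samples $(x_i,y_i)_{i\in[N]}$, an adversary
picks a set $Q$ of at most $\eps N$ indices and overwrites those samples. The
learner receives the resulting data $(\tilde x_i,\tilde y_i)_{i\in[N]}$ and is not
told $Q$.
\end{definition}

Iterative thresholding computes each gradient step from the $(1-\eps)N$ samples
that the current model fits best. Its guarantee for neurons is as follows, with
the dependence on the activation and on the covariate distribution suppressed.

\begin{theorem}[Theorems 12, 13 and 15 of \cite{RG}, informal]\label{thm:RG}
Let $\sigma$ be sigmoidal, a leaky ReLU or the ReLU. Suppose that the clean
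covariates are sub-Gaussian, the noise is $\mathcal N(0,\nu^2)$, the corrupted
covariates have squared norm at most $B$, and $\eps$ is small enough. Given
$N=\Omega(d/\eps)$ samples, with probability $1-e^{-\Omega(d)}$ thresholded
gradient descent approaches $w^*$ at a linear rate, up to error
\[
O\bigl(\nu\sqrt{\eps\log(1/\eps)}\bigr)+O\bigl(\nu\eps\sqrt{B\log(1/\eps)}\bigr).
\]
\end{theorem}

\subsection{Contributions}

We prove a precise form of Theorem~\ref{thm:RG}, Corollary~\ref{cor:main}, for the
same algorithm. The proof in \cite{RG} treats each activation separately, and its
concentration estimates occupy Lemmas 18--33 of that paper. Much of that work goes
into controlling how $\sigma'(w\cdot x_i)$ changes when $w$ is rounded to a net,
which is delicate when $\sigma'$ jumps. For the sigmoid, $\tanh$, leaky ReLU and
ReLU we never round $w$. Table~\ref{tab} shows what replaces each part. We use no
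lemma of \cite{RG}, and the four general facts we quote are stated in
Appendix~\ref{app:tools}.

\begin{table}[htb]
\centering
\caption{The two proofs compared.}\label{tab}
\begin{tabular}{|p{2.3cm}|p{6.6cm}|p{5.6cm}|}\hline
Task & In \cite{RG} & Here\\\hline
Contraction & Three expansions of the squared distance, one for each activation
& One identity with a symmetric matrix\\\hline
Noise & Nets in $w$ and Bernstein's inequality, with smooth and discontinuous
$\sigma'$ treated apart & Summation by parts and a union bound over
half-spaces\\\hline
Curvature & Two-sided covariance estimation, redone on intersections of half-spaces
& One counting inequality, integrated\\\hline
\end{tabular}
\end{table}

The printed statements in \cite{RG} omit some hypotheses that their proofs use,
and they fail without them. We state these hypotheses explicitly and account for
the differences in Section~\ref{sec:compare}.

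\medskip
\noindent\textbf{Paper Outline:} Section~\ref{sec:prelim} fixes the model and
credits earlier work. Section~\ref{sec:results} states the results. They are
proved in Appendix~\ref{app:proofs} from the estimates of Appendix~\ref{app:prob}.
Appendix~\ref{app:examples}, which is not part of the proof, shows why the extra
hypotheses are needed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical Notation and Background}

\textbf{Notation.} The letters $c,C$ denote positive absolute constants, and
$\lesssim$ and $\asymp$ hide only such constants. We assume that $k=\eps N$ is an
integer. For a failure probability $\delta\in(0,1)$, put
\[
D=d+\log(8/\delta),\qquad \theta=D/N,\qquad \phi(s)=s\log(e/s).
\]
On $(0,1]$ the function $\phi$ is increasing and satisfies $\phi(s)\ge s$,
$\phi(2s)\le2\phi(s)$ and $\phi(st)\le\phi(s)\phi(t)$.

\medskip
\noindent\textbf{Matrices.} We write $\norm{\cdot}$ for the Euclidean and spectral
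norms. The matrices $X,\tilde X\in\R^{d\times N}$ have columns $x_i,\tilde x_i$.
A set used as a subscript selects columns or coordinates.

\medskip
\noindent\textbf{Probability.} The following model is assumed throughout.

\begin{definition}[Data Model]
The clean covariates $x_i\in\R^d$ are independent copies of a vector $x$ with
$\Ex e^{v\cdot x}\le e^{\Lambda\norm{v}^2/2}$ for all $v$. The matrix
$\Sigma=\Ex xx^\top$ has least eigenvalue $\lambda>0$, and $\kappa=\Lambda/\lambda$.
The labels are $y_i=\sigma(w^*\cdot x_i)+\xi_i$, where
$\xi\sim\mathcal N(0,\nu^2I_N)$ is independent of $X$. The corrupted labels are
arbitrary, and the corrupted covariates satisfy $\norm{\tilde X_Q}^2\le Bk$.
\end{definition}

The last condition holds if $\norm{\tilde x_i}^2\le B$ for $i\in Q$. Our $\Lambda$
is the quantity $\norm{\Gamma}_2$ of \cite{RG}, where it is comparable to
$\lambda_{\max}(\Sigma)$. We have $\kappa\ge1$. For unit $v$, Chernoff's bound and
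integration give
\begin{equation}\label{eq:tail}
\Pr\{(v\cdot x)^2>s\}\le2e^{-s/(2\Lambda)},\qquad \Ex(v\cdot x)^4\le16\Lambda^2 .
\end{equation}

\subsection{Related Work}

The closest work is \cite{RG}, and we know of no other proof of its theorem. From
it we keep the split of the selected samples into clean and corrupted ones, and
the comparison of selected corrupted residuals with discarded clean ones. That
comparison, and spectral bounds over all small subsets, go back to Bhatia, Jain
and Kar \cite{BJK} and Shen and Sanghavi \cite{SS}. Awasthi et al.\ \cite{ADKS}
obtain error nearly linear in $\eps$ for generalized linear models by fully
solving a trimmed likelihood problem in each round. Das, Chatterjee and Batra
\cite{DCB} obtain error $O(\nu\sqrt\eps)$ for smooth, possibly non-monotone links
with Gaussian covariates. Their algorithm is different and relies on robust PCA
and robust mean estimation.

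The individual tools used below are also known. Writing a residual as an averaged
derivative times the parameter error is common in non-linear least squares
\cite{OS}, and \cite{RG} uses it to bound a gradient norm. Restricting to the
region where both neurons are active appears in \cite{DLT,YS} and \cite{RG}.
Bounding a least eigenvalue by integrating a Vapnik--Chervonenkis inequality is
the method of Koltchinskii and Mendelson \cite{KM}. Treating a function of bounded
variation as a mixture of thresholds is classical \cite{Dud}, and Glasgow and
Bruna \cite{GB} apply it to the derivative of an activation. The proof of
Lemma~\ref{lem:max} uses Gaussian linearization, as in \cite{HKZ}. Our
contribution is to combine these tools into one short proof.

\section{Iterative Thresholding for a Single Neuron}\label{sec:results}

\subsection{Activation Functions}

We regard $\sigma'$ as defined everywhere. At the kink of the ReLU and the leaky
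ReLU we set $\sigma'(0)=1$.

\begin{property}\label{p:lip}
$\sigma$ is an indefinite integral of $\sigma'\colon\R\to[0,L]$.
\end{property}
\begin{property}\label{p:bv}
$\sigma'$ has finite total variation. We put $V=L+\mathrm{TV}(\sigma')$.
\end{property}
\begin{property}\label{p:pos}
$\sigma'$ has a positive infimum on every bounded interval.
\end{property}

If $\sigma'$ is monotone or unimodal, then $V\le3L$. This covers every activation
named in \cite{RG}. All of those except the ReLU have Property~\ref{p:pos}.

\subsection{One Step of the Algorithm}

\begin{algorithm}[htb]
\caption{Thresholded gradient descent (Algorithm 2 of \cite{RG})}\label{alg}
\begin{algorithmic}[1]
\State Draw $w^{(0)}$ uniformly from the ball of radius $\alpha\norm{w^*}$ about
$0$, where $\alpha\le1$ is small.
\For{$t=0,\dots,T-1$, with $w=w^{(t)}$}
\State $\tilde\rho_i\gets\sigma(w\cdot\tilde x_i)-\tilde y_i$ for $i\in[N]$
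\State $S\gets$ the $N-k$ indices of smallest $|\tilde\rho_i|$, ties broken arbitrarily
\State $w^{(t+1)}\gets w^+:=w-\frac{2\eta}{(1-\eps)N}
\sum_{i\in S}\tilde\rho_i\,\sigma'(w\cdot\tilde x_i)\,\tilde x_i$
\EndFor
\State \Return $w^{(T)}$
\end{algorithmic}
\end{algorithm}

Each iteration of Algorithm~\ref{alg} takes $O(Nd)$ time. To analyze it, fix an
interval $J$ on which $\sigma'\ge\gamma>0$, and define
\[
W_w=\{x: w\cdot x\in J,\ w^*\cdot x\in J\},\qquad
\Sigma_w=\Ex\bigl[xx^\top\one\{x\in W_w\}\bigr].
\]
Let $0<\mu\le\lambda$. For a sufficiently small absolute constant $c$, we assume
\begin{equation}\label{eq:cond}
\phi(\eps)\le\frac{c\mu}{\Lambda},\qquad
\eps\sqrt{B\Lambda\log(e/\eps)}\le\frac{c\gamma^2\mu}{L^2},\qquad
\theta\le\min\Bigl\{\eps,\frac{c\mu^2}{\Lambda^2}\Bigr\},\qquad
0<\eta\le\frac{c}{L^2\Lambda}.
\end{equation}
The rate $q\in(0,1)$ and the error level $E$ are
\[
q=\frac{\eta\gamma^2\mu}{4},\qquad
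E=\frac{C\nu}{\gamma^2\mu}\Bigl(L\eps\sqrt{B\log(e/\eps)}
+L\sqrt\Lambda\,\phi(\eps)+V\sqrt{\Lambda\phi(\theta)}\Bigr).
\]

\begin{proposition}\label{prop:step}
Assume Properties~\ref{p:lip} and~\ref{p:bv} and the conditions \eqref{eq:cond}.
With probability at least $1-\delta$ over the clean sample, for every admissible
corruption and every $w$ with $\Sigma_w\succeq\mu I$,
\begin{equation}\label{eq:step}
\norm{w^+-w^*}\le(1-q)\norm{w-w^*}+qE .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:step}. The idea is that the selected clean
samples, without their noise, contribute exactly $H(w-w^*)$ to the gradient, where
$H$ is a non-negative combination of the matrices $x_ix_i^\top$. A small step
along this vector is a contraction, and the rest of the gradient is a perturbation.

If every iterate satisfies $\Sigma_w\succeq\mu I$, then \eqref{eq:step} gives by
induction
\begin{equation}\label{eq:conv}
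\norm{w^{(t)}-w^*}\le e^{-qt}\norm{w^{(0)}-w^*}+E\qquad\text{for all }t\ge0.
\end{equation}
For each activation, it remains only to examine the population matrix $\Sigma_w$.

\subsection{Learning Sigmoidal Neurons}

\begin{theorem}\label{thm:sig}
Let $\sigma$ have Properties~\ref{p:lip}--\ref{p:pos}. Let $\norm{w^*}\le R$,
$\norm{w^{(0)}-w^*}\le r$ and $\norm{x}\le b$ almost surely, where $b=\infty$ is
allowed. Put
\[
a=(R+r)\min\bigl\{b,\,2\sqrt{\Lambda\log(16\kappa)}\bigr\},\qquad
\gamma=\inf_{|z|\le a}\sigma'(z),\qquad \mu=\lambda/2 .
\]
If \eqref{eq:cond} holds and $E\le r$, then \eqref{eq:conv} holds with probability
at least $1-\delta$.

Property~\ref{p:bv} may be replaced by the assumption that $\sigma'$ is
$M$-Lipschitz, in which case $V=L\log^{1/2}(e+(R+r)M\sqrt\Lambda/L)$.
\end{theorem}

One can always take $r=2R$. The proof in \cite{RG} assumes $r=R$ and $b<\infty$,
and then our $\gamma$ is at least as large as the one used there.

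\subsection{Learning Leaky-ReLU Neurons}

\begin{theorem}\label{thm:leaky}
Let $\sigma$ have Properties~\ref{p:lip} and~\ref{p:bv}, with $\sigma'\ge\gamma>0$
on $\R$, and put $\mu=\lambda$. If \eqref{eq:cond} holds, then with probability at
least $1-\delta$, \eqref{eq:conv} holds from every starting point.
\end{theorem}

This applies with $L=1$ and $V\le2$ to $\max\{\gamma z,z\}$, to its smooth variant
$\gamma z+(1-\gamma)\log(1+e^z)$, and to linear regression.

\subsection{Learning ReLU Neurons}

For the ReLU we take $J=[0,\infty)$, $\gamma=L=1$ and $V=2$.

\begin{theorem}\label{thm:relu}
Let $\sigma$ be the ReLU and $R=\norm{w^*}>0$. Suppose that $\Sigma_w\succeq\mu I$
on the cone
\[
\mathcal K=\{w: w\cdot w^*\ge-\tfrac12\norm{w}\norm{w^*}\}.
\]
Every rotationally invariant distribution satisfies this with $\mu=\lambda/35$.
Assume \eqref{eq:cond} and $E\le R/2$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, \eqref{eq:conv} holds from every
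starting point with $\norm{w^{(0)}-w^*}\le R$.
\item[(b)] For the random start of Algorithm~\ref{alg} with $\alpha\le q/2$,
\eqref{eq:conv} holds with probability at least $1-\delta-e^{-d/8}$.
\end{enumerate}
\end{theorem}

The analysis in \cite{RG} conditions on a start as in (a), an event of probability
at most $1/2$. Part (b) removes this conditioning.

\subsection{The Approximation Bound}\label{sec:compare}

\begin{corollary}[Main theorem]\label{cor:main}
Take the setting of Theorem~\ref{thm:sig} (with $r\ge R$), \ref{thm:leaky}
or~\ref{thm:relu}, with no hypothesis on $E$. Let $\norm{w^{(0)}},\norm{w^*}\le R$,
$\mu\asymp\lambda$ and $\eta\asymp1/(L^2\Lambda)$. Let $N\ge C_\sigma D/\eps$,
where $C_\sigma$ depends only on $V/L$, and let $\tau>0$ satisfy
\begin{equation}\label{eq:tau}
\tau\ge\frac{CL\nu}{\gamma^2\lambda}
\Bigl(\eps\sqrt{B\log(1/\eps)}+\sqrt{\Lambda\eps\log(1/\eps)}\Bigr).
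\end{equation}
Then, with the probability stated in that theorem, $\norm{w^{(T)}-w^*}\le2\tau$ for
\[
T=\bigl\lceil q^{-1}\max\{0,\log(2R/\tau)\}\bigr\rceil,
\qquad\text{where } q^{-1}\asymp(L/\gamma)^2\kappa .
\]
If $N\ge C_\sigma D/\eps^2$, the last term of \eqref{eq:tau} may be replaced by
$\sqrt\Lambda\,\eps\log(1/\eps)$.
\end{corollary}

Taking $\delta=e^{-d}$ and equality in \eqref{eq:tau} gives Theorem~\ref{thm:RG}.
The proofs in \cite{RG} likewise set the target accuracy equal to the error bound.
Our formulation differs from the printed ones in three respects.

\emph{Implicit hypotheses.} The proofs in \cite{RG} use
$\norm{\tilde X_{S\cap Q}}^2\le Bk$, so $B$ has to bound squared norms. They also
use $N\gtrsim D/\lambda^2$ (proof of Lemma 21), a Lipschitz $\sigma'$ for sigmoids
(Proposition 30), and rotational invariance for the ReLU (Lemma 33). We assume
these or weaker conditions.

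\emph{Logarithms.} The first two conditions in \eqref{eq:cond} contain
$\log(e/\eps)$. These logarithms are present in the eigenvalue estimates of
\cite{RG} but are dropped from its conditions on $\eps$.
Appendix~\ref{app:examples} shows that both are needed, as are some regularity of
$\sigma'$ and some distributional assumption for the ReLU.

\emph{Scaling.} The printed bounds do not scale correctly with $x$ and $y$, so we
compare after rescaling to $L=\Lambda=1$. Then the right side of \eqref{eq:tau} is
\[
O\bigl(\gamma^{-2}\kappa\nu\eps\sqrt{B\log(1/\eps)}\bigr)
+O\bigl(\gamma^{-2}\kappa\nu\sqrt{\eps\log(1/\eps)}\bigr).
\]
This is the bound of \cite{RG} with its suppressed factors displayed. Theorem 12
there omits $\nu$ from its first term and $\gamma$ from its iteration count,
although both occur in its proof. Theorem 13 there omits from its first term the
factor $\gamma^{-2}$ shown in Table 2 of that paper.

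\section{Discussion}

The activation enters the proof only through a bound on $\sigma'$, the variation
of $\sigma'$, and one interval on which $\sigma'$ is bounded below. The good event
depends only on the clean sample, so no union bound over iterations is needed.
Since we use only $|Q|\le k$, the algorithm may overestimate the corruption rate.

The formula for $E$ also explains the square root in Theorem~\ref{thm:RG}. It is
the sampling error at $N\asymp d/\eps$. For fixed $B$, the contamination itself
costs only $O(\nu\eps\log(1/\eps))$. We have not treated the multi-output linear
warm-up of \cite{RG}. For sums of neurons the analogue of $H$ need not be symmetric
or positive, so that case would need a further idea.

\appendix

\section{Proofs for Learning Nonlinear Neurons}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

\begin{proof}
We work on the event where Lemma~\ref{lem:subsets} holds for $n=2k$ and $n=N$, and
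Lemmas~\ref{lem:noise} and~\ref{lem:curv} hold. It has probability at least
$1-3\delta/4$. Put
\[
u=w-w^*,\qquad \TP=S\setminus Q,\qquad \FP=S\cap Q,\qquad A=[N]\setminus\TP,\qquad
h=\frac{2\eta}{1-\eps}\in[2\eta,4\eta].
\]
Since $|A|\le2k$, Lemma~\ref{lem:subsets} gives
\begin{equation}\label{eq:sizes}
\norm{X}\lesssim\sqrt{\Lambda N},\qquad
\norm{X_A}\lesssim\sqrt{\Lambda N\phi(\eps)},\qquad
\norm{\xi_A}\lesssim\nu\sqrt{N\phi(\eps)}.
\end{equation}

\noindent\textbf{Step 1: An exact formula.} For every $i\in[N]$, the residual of
the clean sample is
\[
\rho_i:=\sigma(w\cdot x_i)-y_i=m_i\,(u\cdot x_i)-\xi_i,\qquad
m_i=\int_0^1\sigma'\bigl((w^*+su)\cdot x_i\bigr)\,ds\in[0,L].
\]
The clean and observed samples agree on $\TP$, so
\begin{equation}\label{eq:identity}
w^+-w^*=(I-hH)u+hg_1-hg_2,
\end{equation}
where
\[
H=\frac1N\sum_{i\in\TP}m_i\sigma'(w\cdot x_i)x_ix_i^\top,\quad
g_1=\frac1N\sum_{i\in\TP}\xi_i\sigma'(w\cdot x_i)x_i,\quad
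g_2=\frac1N\sum_{i\in\FP}\tilde\rho_i\sigma'(w\cdot\tilde x_i)\tilde x_i .
\]

\noindent\textbf{Step 2: Contraction.} Each weight $m_i\sigma'(w\cdot x_i)$ lies in
$[0,L^2]$. It is at least $\gamma^2$ when $x_i\in W_w$, because $J$ is an interval.
By Lemma~\ref{lem:curv}, \eqref{eq:sizes} and the bound on $\eta$,
\[
\tfrac14\gamma^2\mu I\preceq H\preceq CL^2\Lambda I\preceq h^{-1}I .
\]
Since $H$ is symmetric, $\norm{I-hH}\le1-h\gamma^2\mu/4$.

\medskip
\noindent\textbf{Step 3: The noise.} Write the sum over $\TP$ as the sum over $[N]$
minus the sum over $A$. The latter has norm at most $L\norm{X_A}\norm{\xi_A}$.
Lemma~\ref{lem:noise} and \eqref{eq:sizes} therefore give
\[
\norm{g_1}\lesssim\nu\sqrt\Lambda\bigl(V\sqrt{\phi(\theta)}+L\phi(\eps)\bigr).
\]

\noindent\textbf{Step 4: The corrupted gradient.} From $|Q|\le k=|S^c|$ we get
$|\FP|\le|S^c\setminus Q|$. No selected residual exceeds a discarded one in
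absolute value, and $S^c\setminus Q\subseteq A$. Hence
\[
\norm{\tilde\rho_{\FP}}\le\norm{\rho_{S^c\setminus Q}}\le\norm{\rho_A}
\le L\norm{X_A}\norm{u}+\norm{\xi_A}.
\]
By \eqref{eq:sizes} and the bound on $\tilde X_Q$,
\[
\norm{g_2}\le\frac{L\sqrt{Bk}}{N}\norm{\tilde\rho_{\FP}}
\le CL\eps\sqrt{B\log(e/\eps)}\,\bigl(L\sqrt\Lambda\,\norm{u}+\nu\bigr).
\]
The coefficient of $\norm{u}$ is at most $\gamma^2\mu/8$, by the second condition
in \eqref{eq:cond}.

With a large enough constant in the definition of $E$, Steps 3 and 4 give
$\norm{g_1}+\norm{g_2}\le\gamma^2\mu(\norm{u}/8+E/16)$. Then \eqref{eq:identity}
yields
\[
\norm{w^+-w^*}\le\Bigl(1-\frac{h\gamma^2\mu}{8}\Bigr)\norm{u}
+\frac{h\gamma^2\mu}{16}E\le(1-q)\norm{u}+qE.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sig}--\ref{thm:relu} and
Corollary~\ref{cor:main}}

Suppose that $\Sigma_w\succeq\mu I$ on a closed ball about $w^*$ of radius at least
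$E$. By \eqref{eq:step}, the update maps this ball into itself. Hence
\eqref{eq:conv} holds from every start in the ball.

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
Take $J=[-a,a]$ and let $\norm{w-w^*}\le r$, so that $\norm{w},\norm{w^*}\le R+r$.
If $a=(R+r)b$, then $\Sigma_w=\Sigma$. Otherwise \eqref{eq:tail} gives
$\Pr\{x\notin W_w\}\le4(16\kappa)^{-2}$. For unit $v$, Cauchy--Schwarz then gives
\[
v^\top(\Sigma-\Sigma_w)v\le\bigl(\Ex(v\cdot x)^4\,\Pr\{x\notin W_w\}\bigr)^{1/2}
\le\frac{4\Lambda}{8\kappa}=\frac\lambda2 .
\]
In both cases $\Sigma_w\succeq\mu I$ on the ball of radius $r$. For a Lipschitz
$\sigma'$, use Appendix~\ref{app:lipschitz} in place of Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaky}]
Take $J=\R$. Then $\Sigma_w=\Sigma$ for every $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
If $\norm{w-w^*}\le R$, then $w\cdot w^*\ge0$, so $w\in\mathcal K$. This proves (a).
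For (b), Fact~\ref{f:cap} gives $w^{(0)}\in\mathcal K$ with probability at least
$1-e^{-d/8}$. One step then enters the ball of part (a), since
\[
\norm{w^{(1)}-w^*}\le(1-q)(1+q/2)R+qR/2\le R.
\]
Thus every iterate lies in $\mathcal K$, and \eqref{eq:conv} follows.

Now let the law of $x$ be invariant under orthogonal maps, so that
$\Sigma=\lambda I$, and let $w\in\mathcal K$. If $d=1$, symmetry gives
$\Sigma_w\ge\lambda/2$. If $d\ge2$, then $W_w$ contains a wedge of opening $\pi/3$.
Choose coordinates in which this wedge is $\{|\psi|\le\pi/6\}$, where
$x=(\varrho\cos\psi,\varrho\sin\psi,z)$. The angle $\psi$ is uniform and
independent of $(\varrho,z)$, and $\Ex\varrho^2=2\lambda$. The matrix
$\Ex[xx^\top\one\{|\psi|\le\pi/6\}]$ is diagonal, because changing the sign of any
coordinate but the first preserves both the wedge and the law. Integrating over
$\psi$ shows that its first two entries are
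$\lambda(\frac16\pm\frac{\sqrt3}{4\pi})$ and the others are $\lambda/6$. All of
them exceed $\lambda/35$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $C_\sigma\ge1$ with $\phi(1/C_\sigma)\le(L/V)^2$. If
$N\ge C_\sigma D/\eps^j$ with $j\in\{1,2\}$, submultiplicativity gives
$V^2\phi(\theta)\le L^2\phi(\eps)^j$. So $\tau\ge4E$ in both versions of the claim.
If $\tau\ge2R$, then $T=0$ and $\norm{w^{(0)}-w^*}\le2R\le\tau$. Otherwise $E<R/2$,
so the relevant theorem applies and \eqref{eq:conv} bounds the error by $\tau+E$.
\end{proof}

\section{Probability Theory}\label{app:prob}

This section concerns only the clean sample. We assume \eqref{eq:cond}, so
$D\le k$. Note that $e^{-D}\le\delta/8$.

\subsection{Small Subsets}

\begin{lemma}\label{lem:max}
Let $Z_1,\dots,Z_m$ be random vectors in $\R^n$ with
$\Ex e^{v\cdot Z_j}\le e^{s^2\norm{v}^2/2}$ for all $v$ and $j$. With probability
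at least $1-\delta/8$, we have $\max_j\norm{Z_j}^2\le s^2(2n+4\log m+4D)$.
\end{lemma}

\begin{proof}
We may assume $s>0$. For an independent $g\sim\mathcal N(0,I_n)$,
\[
\Ex e^{\norm{Z_j}^2/(4s^2)}=\Ex e^{g\cdot Z_j/(\sqrt2s)}
\le\Ex e^{\norm{g}^2/4}=2^{n/2}.
\]
Apply Markov's inequality and a union bound.
\end{proof}

\begin{lemma}\label{lem:subsets}
Fix an integer $n\in[D,N]$. With probability at least $1-\delta/4$, every
$A\subseteq[N]$ with $|A|\le n$ satisfies
$\norm{X_A}^2\lesssim\Lambda N\phi(n/N)$ and $\norm{\xi_A}^2\lesssim\nu^2N\phi(n/N)$.
\end{lemma}

\begin{proof}
It suffices to treat the $\binom Nn\le e^{N\phi(n/N)}$ sets of size $n$. Apply
Lemma~\ref{lem:max} to the vectors $\xi_A$, with $s=\nu$. Apply it again, with
$s^2=\Lambda$, to the vectors $X_A^\top v$, where $v$ ranges over a $1/2$-net of the
unit sphere of size at most $5^d$. By Fact~\ref{f:net},
$\norm{X_A}\le2\max_v\norm{X_A^\top v}$. Finally, $d\le D\le n\le N\phi(n/N)$.
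\end{proof}

\subsection{The Noise Term}

\begin{lemma}\label{lem:noise}
Under Properties~\ref{p:lip} and~\ref{p:bv}, with probability at least $1-\delta/8$,
\begin{equation}\label{eq:noise}
\Bigl\lVert\sum_{i=1}^N\xi_i\sigma'(w\cdot x_i)x_i\Bigr\rVert
\lesssim V\nu\norm{X}\sqrt{N\phi(\theta)}\qquad\text{for all }w .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $X$. By Fact~\ref{f:count}, half-spaces cut out at most
$e^{N\phi(\theta)}$ index sets $F\subseteq[N]$. Each $X_F\xi_F$ is a centered
Gaussian vector in $\R^d$ with covariance at most $\nu^2\norm{X}^2I$. By
Lemma~\ref{lem:max}, all of these vectors have norm
$\lesssim\nu\norm{X}\sqrt{N\phi(\theta)}$, with the stated probability.

Given $w$, let $z_1<\dots<z_p$ be the distinct values of $w\cdot x_i$, and let
$F_j=\{i:w\cdot x_i\ge z_j\}$. Summation by parts gives
\[
\sum_{i=1}^N\xi_i\sigma'(w\cdot x_i)x_i
=\sigma'(z_1)X_{F_1}\xi_{F_1}
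+\sum_{j=2}^p\bigl(\sigma'(z_j)-\sigma'(z_{j-1})\bigr)X_{F_j}\xi_{F_j}.
\]
The absolute values of the coefficients sum to at most $V$.
\end{proof}

\subsection{The Least Eigenvalue}

\begin{lemma}\label{lem:curv}
With probability at least $1-\delta/8$, for every $w$ with $\Sigma_w\succeq\mu I$
and every $G\subseteq[N]$ with $|G|\ge N-2k$,
\[
\frac1N\sum_{i\in G}\one\{x_i\in W_w\}\,x_ix_i^\top\succeq\frac\mu4I .
\]
\end{lemma}

\begin{proof}
For unit $v$ and $s\ge0$, let $U_s=W_w\cap\{x:(v\cdot x)^2>s\}$. This is the
intersection of four half-spaces with a union of two more. By Fact~\ref{f:count},
as $w,v,s$ vary these sets cut out at most
$(2e/\theta)^{6D}\le e^{12N\phi(\theta)}$ subsets of any $2N$ points. Apply
Fact~\ref{f:vc} with $\delta'=\delta/8$, and then delete the at most $2k$ samples
outside $G$. Since $\log(32/\delta)\le2N\phi(\theta)$, we obtain, for all
$w,v,s,G$ at once,
\[
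\tfrac1N\,\#\{i\in G:x_i\in U_s\}\ge\tfrac12\Pr\{x\in U_s\}-\Delta,
\qquad \Delta=2\eps+28\phi(\theta).
\]
Let $K=\Lambda/\mu\ge1$ and $s_0=2\Lambda\log(16K)$. The integral of
$\Pr\{x\in U_s\}$ over $s\ge0$ equals $v^\top\Sigma_wv\ge\mu$. By \eqref{eq:tail},
the range $s>s_0$ contributes at most $\mu/4$. Integrating the last display over
$[0,s_0]$ thus gives
\[
\frac1N\sum_{i\in G}\one\{x_i\in W_w\}(v\cdot x_i)^2
\ge\frac{3\mu}8-s_0\Delta=\mu\Bigl(\frac38-2K\log(16K)\,\Delta\Bigr).
\]
By \eqref{eq:cond} we have $\eps\le1/(16K)$, so
$K\log(16K)\,\eps\le K\phi(\eps)\le c$. Also
$\phi(\theta)\lesssim\theta^{3/4}\le c^{3/4}K^{-3/2}$. Hence
$2K\log(16K)\Delta\le1/8$ when $c$ is small.
\end{proof}

\subsection{Lipschitz Derivatives}\label{app:lipschitz}

This subsection serves only the last sentence of Theorem~\ref{thm:sig}, and none of
the named activations needs it. We prove \eqref{eq:noise} for $\norm{w}\le R+r$,
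with $V$ as defined there.

Take a net of this ball at scale $\beta=L\sqrt{\theta/\Lambda}/M$. By
Fact~\ref{f:net}, the logarithm of its size is at most
$d\log(1+2(R+r)/\beta)\lesssim(V/L)^2N\phi(\theta)$. Given $X$, the sum in
\eqref{eq:noise} is Gaussian with covariance at most $L^2\nu^2\norm{X}^2I$. So
Lemma~\ref{lem:max} proves \eqref{eq:noise} on the net.

Moving from a net point $w'$ to a point $w$ within distance $\beta$ adds
$\sum_i\xi_if_ix_i$, where $f_i=\sigma'(w\cdot x_i)-\sigma'(w'\cdot x_i)$. Here
$|f_i|\le L$ and $\norm{f}\le M\beta\norm{X}\lesssim L\sqrt D$. Apply
Lemma~\ref{lem:subsets} with $n=\lceil D\rceil$, using the failure probability
$\delta/4$ left over in Appendix~\ref{app:step}. The $n$ largest $|\xi_i|$ form a
vector of norm $\lesssim\nu\sqrt{N\phi(\theta)}$, and every other $|\xi_i|$ is at
most $n^{-1/2}$ times that norm. Therefore
$\norm{(\xi_if_i)_i}\lesssim L\nu\sqrt{N\phi(\theta)}$, and the added term also
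obeys the bound in \eqref{eq:noise}.\qed

\section{Mathematical Tools}\label{app:tools}

\begin{fact}[{Sauer's lemma for half-spaces \cite[Ch.~13]{DGL}}]\label{f:count}
Affine half-spaces of $\R^d$ (open or closed, including $\emptyset$ and $\R^d$) cut
out at most $(en/(d+1))^{d+1}$ subsets of any $n\ge d+1$ points. For $n\ge D$ this
is at most $(en/D)^D$.
\end{fact}

\begin{fact}[Relative Vapnik--Chervonenkis inequality \cite{AST,CGM}]\label{f:vc}
Suppose that a class of sets cuts out at most $\Pi$ subsets of any $2N$ points. Let
$P_N$ be the empirical measure of $N$ independent samples from $P$, and let
$\zeta=\log(4\Pi/\delta')/N$. With probability at least $1-\delta'$, every set $U$
in the class satisfies $P(U)-P_N(U)\le2\sqrt{P(U)\zeta}$, and hence
$P_N(U)\ge P(U)/2-2\zeta$.
\end{fact}

\begin{fact}[{Nets \cite[Ch.~4]{Ver}}]\label{f:net}
The unit ball and the unit sphere of $\R^d$ have $s$-nets of size at most
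$(1+2/s)^d$. For any matrix $Y$ with $d$ columns, $\norm{Y}\le2\max_v\norm{Yv}$,
where $v$ ranges over a $1/2$-net of the sphere.
\end{fact}

\begin{fact}[{Spherical caps \cite[Lemma~2.2]{Ball}}]\label{f:cap}
If $v$ is uniform on the unit sphere of $\R^d$ and $v_0$ is a fixed unit vector,
then $\Pr\{v\cdot v_0\ge1/2\}\le e^{-d/8}$.
\end{fact}

\section{Why the Extra Hypotheses Are Needed}\label{app:examples}

\textbf{Sub-Gaussianity does not suffice for the ReLU.} Let $x$ be uniform on the
three points $(1,0)$ and $(-1/2,\pm\sqrt3/2)$. This distribution is centered and
bounded, and $\Sigma=I/2$. The two parameters $w^*=(1,\pm1/2)$ produce the same
data, so no algorithm can tell them apart.

\medskip
\noindent\textbf{The first logarithm in \eqref{eq:cond}.} Let $x\in\R^2$ have
independent symmetric coordinates. The first is $\pm1$. The second has absolute
value $\sqrt{\log(1/\eps)}$ with probability $\eps/2$ and is zero otherwise. Then
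$\Lambda\asymp\lambda_{\max}(\Sigma)=1$, and $\eps\kappa\to0$ as $\eps\to0$. Yet for
large $N$, with high probability, the adversary can erase every sample that
depends on the second coordinate of $w^*$.

\medskip
The next two examples have $d=1$ and start at $w^{(0)}=0$. The update is continuous
at the points visited, so for any fixed $T$ the failure persists for small enough
$\alpha>0$.

\medskip
\noindent\textbf{The second logarithm in \eqref{eq:cond}.} Let $\sigma(z)=z$,
$x\sim\mathcal N(0,1)$, $w^*=1$ and $\nu=0$. Take $B=1/(32\eps^2)$, which the
printed condition of \cite[Theorem~13]{RG} allows. Replace the first $k$ samples by
$(\sqrt B,-y_0)$, where $y_0=\sqrt{32}\,N^{-1}\sum_{i\in G}x_i^2$ and $G$ indexes
the $N-2k$ remaining samples of smallest $|x_i|$. Suppose that
$2\eps<\Pr\{|x|>6\}$ and that $N$ is large. With high probability $y_0<6$, while
the $k$ clean samples outside $G$ have $|x_i|>6$. At $w=0$ we then have
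$S=G\cup Q$, and the gradient is proportional to
$ky_0\sqrt B-\sum_{i\in G}x_i^2=0$. The algorithm never moves.

\medskip
\noindent\textbf{Regularity of $\sigma'$.} Let $\sigma(z)=z+\sin(Mz)/(2M)$, so that
$1/2\le\sigma'\le3/2$ for every $M$. Let $x$ be uniform on $[-1,1]$, $w^*=0.1$,
$\nu=1$ and $\eta\le1/4$. Fix a small $\eps$ and a large $N$, and replace one sample
by $(1,y_0)$. For $y_0$ near $0$ this sample is selected in the first step. So
$w^{(1)}$ is a non-constant affine function of $y_0$ that does not depend on $M$,
and with high probability it is close to $\eta w^*$.

Restrict $y_0$ to a closed interval on which the numbers
$|w^{(1)}\tilde x_i-\tilde y_i|$ are distinct and non-zero. For large $M$, the set
$S$ and the signs of the residuals in the second step are constant on this
interval. The second gradient is then continuous in $y_0$ and proportional to
\[
\sum_{i\in S}\tilde\rho_i\tilde x_i\bigl(1+\tfrac12\cos(Mw^{(1)}\tilde x_i)\bigr).
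\]
By the law of large numbers, with high probability
$|\sum_{i\in S}\tilde\rho_i\tilde x_i|<0.05N$ and
$\sum_{i\in S}|\tilde\rho_i\tilde x_i|>0.3N$. The $\tilde x_i$ are almost surely
rationally independent. By Kronecker's theorem, for large $M$ the cosines
approximate every sign pattern as $y_0$ varies. The gradient therefore takes both
signs, and so it vanishes for some $y_0$. The algorithm then stops at distance more
than $0.05$ from $w^*$, however small $\eps$ is. Hence the guarantee cannot depend
on $\sigma$ through $\gamma$ and $L$ alone.

\end{document}
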